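\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\title{A Matrix-Trace Approach Towards $(n,k,k)$ Exact-Repair Codes
at the Corner Next to MSR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact repair in $(n,k,d=k)$ distributed storage systems with $n>k\geq 2$
is considered. Elyasi and Mohajer proved that, over a large enough field,
a file of $k^2-1$ symbols can be stored with $k$ symbols per node and
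repaired with $k-1$ symbols per helper, whatever the number of nodes.
A proof of this theorem in a few lines is given, for every finite field
with at least $n$ elements. The file is a $k\times k$ matrix of trace zero,
and each node stores the image of one vector. In a suitable basis, the
failed node has lost the first column of the matrix, the helpers supply all
rows but the first, and the trace supplies the one remaining entry. The
code is a determinant code in different coordinates; the contribution is
the proof, which needs no determinant identities, exterior algebra, or
random choices. Independently, an appendix gives a short proof that any
linear code with these parameters over a large field can, with high
probability, be extended by a random node.
\end{abstract}

\section{Introduction}
A distributed storage system (DSS) has to keep a file available while its
nodes fail and are replaced. An $(n,k,d)$ regeneration code does this by
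spreading $F$ symbols over $n$ nodes of capacity $\alpha$, so that any $k$
nodes determine the file and any $d$ nodes can replace a lost one by
sending $\beta$ symbols each. Dimakis et al.~\cite{dimakis} showed that
every such code obeys
\begin{equation}
F\leq \sum\nolimits_{i=0}^{k-1}\min(\alpha,(d-i)\beta).
\label{eq:cut}
\end{equation}
Under exact repair (ER), the replacement must hold the very symbols that
were lost, and \eqref{eq:cut} is then not always tight~\cite{tian433}.

For $(k+1,k,k)$ systems, the optimum tradeoff of linear codes was found
in~\cite{emt,pk,duursma}, and is met by the codes
of~\cite{layered,goparaju}. Elyasi and Mohajer~\cite{source} showed that
its corner next to the minimum storage regenerating (MSR) point remains
achievable for every $n>k$. Their proof starts from a code on $k+1$ nodes,
derives the structure of its repair subspaces, and counts ``well-aligned''
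subspaces to show that a random node can be appended.

The same authors later reached all the corners, for every $n$, with the
explicit determinant codes~\cite{det}, which follow the product-matrix
pattern of~\cite{rsk}. They simplified the repair process in~\cite{helper}
and treated $d>k$ in~\cite{cascade}. Duursma, Li and Wang~\cite{moulin}
gave a basis-free construction for all $d\geq k$, and report an earlier
multilinear treatment of determinant codes by Duursma and Li. Recently,
Tian~\cite{tian26} proved that determinant codes are optimal among
nonlinear codes as well. The simplest proofs of the theorem
of~\cite{source} known to us are the special cases of~\cite{helper}
and~\cite{moulin}. The former rests on a rank bound for a signed matrix
indexed by subsets, together with a cancellation identity. The latter rests
on identities between coboundary operators and cowedge-multiplication.

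In this work, we prove the theorem from two facts: a linear map is
determined by its values on a basis, and similar matrices have the same
trace. The code we use is not new. Up to signs and transposition it is the
determinant code of mode $k-1$, and its repair messages carry the same
information as those of~\cite{helper}. Our observation is that the only
parity check of this code is a trace. One change of basis then makes the
repair evident, with no rank to bound and no identity to verify. We are not
aware of an earlier appearance of this argument. Like~\cite{source}, and
unlike~\cite{det,helper,moulin}, it concerns a single corner point.

The paper is arranged as follows. Section~\ref{sec:result} states the
theorem and its two corollaries. Section~\ref{sec:code} describes the code
and its repair, and Section~\ref{sec:proof} completes the proofs. The
appendices are not needed for these results. Appendix~\ref{app:det}
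compares our argument with that of~\cite{helper}, and
Appendix~\ref{app:random} reproves the random extension property
of~\cite{source}.

\section{The Model and Main Result}
\label{sec:result}
Let $I_n=\{1,\dots,n\}$. An $(n,k,d)$ ER code over $\bbF_q$ with parameters
$(\alpha,\beta,F)$ maps each file in $\bbF_q^F$ to node contents
$W_1,\dots,W_n\in\bbF_q^\alpha$, subject to two requirements.
\begin{itemize}
\item \emph{Data recovery:} for every $\cA\subseteq I_n$ of size $k$, the
contents $(W_j)_{j\in\cA}$ determine the file.
\item \emph{Node repair:} for every $x\in I_n$ and every
$\cA\subseteq I_n\setminus\{x\}$ of size $d$, each helper $j\in\cA$ can
compute $\beta$ symbols from $W_j$ so that these messages together
determine $W_x$.
\end{itemize}
The code is \emph{linear} if all the maps involved are linear. We write
$(\bar\alpha,\bar\beta)=(\alpha/F,\beta/F)$, and call a pair
\emph{achievable} if it lies in the closure of the set of pairs attained by
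codes.

The following is \cite[Theorem~1]{source}, where the field is only asserted
to be large enough and $k\geq2$ is implicit in the formula. The field size
and the last assertion match~\cite{helper}.

\begin{thm}
\label{thm:main}
Let $n>k\geq2$, and let $q\geq n$ be a prime power. There is a linear
$(n,k,k)$ ER code over $\bbF_q$ with $(\alpha,\beta,F)=(k,k-1,k^2-1)$, and
hence with
\[
(\bar\alpha,\bar\beta)=\left(\frac{k}{k^2-1},\frac{k-1}{k^2-1}\right).
\]
The message of a helper does not depend on which other helpers take part.
\end{thm}

The two consequences drawn in~\cite{source} follow as they do
there.\footnote{The ratio in the range of Corollary~\ref{cor:partial} is
misprinted in~\cite{source} as $\bar\alpha/\bar\beta$.}

\begin{cor}
\label{cor:partial}
Let $n>k\geq2$. A positive pair with
$(k-1)/k\leq\bar\beta/\bar\alpha\leq1$ is achievable in an $(n,k,k)$-DSS if
and only if $(k-1)\bar\alpha+\bar\beta\geq1$.
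\end{cor}

\begin{cor}
\label{cor:n33}
For every $n\geq4$, the achievable region of an $(n,3,3)$-DSS is
\[
3\bar\alpha\geq1,\quad 2\bar\alpha+\bar\beta\geq1,\quad
4\bar\alpha+6\bar\beta\geq3,\quad 6\bar\beta\geq1.
\]
\end{cor}

\section{Code Structure and Node Repair}
\label{sec:code}

\begin{definition}
\label{def:code}
Let $n>k\geq2$, and let $v_1,\dots,v_n\in\bbF_q^k$ be column vectors, any
$k$ of which form a basis. In the \emph{trace-zero code}, the file is a
matrix $M\in\bbF_q^{k\times k}$ with $\tr M=0$, and node $i$ stores
\[
W_i=Mv_i.
\]
\end{definition}

All entries of $M$ but one diagonal entry are free, so $F=k^2-1$. Each node
holds $\alpha=k$ symbols.

\begin{prop}
\label{prop:code}
The trace-zero code is a linear $(n,k,k)$ ER code with $\beta=k-1$, in
which the message from helper $j$ to failed node $x$ depends only on $W_j$
and $x$.
\end{prop}

\begin{proof}
\textbf{Data recovery:} Any $k$ nodes hold the values of $M$ on a basis,
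and these determine $M$.

\textbf{Node repair:} Let $x$ be the failed node. Fix an invertible matrix
$P$, depending only on $x$, whose first column is $v_x$. The matrix
$N=P^{-1}MP$ has trace zero, and its first column is
$P^{-1}Mv_x=P^{-1}W_x$. It suffices to find this column.

Helper $j$ sends the last $k-1$ entries of
\[
P^{-1}W_j=N\,(P^{-1}v_j).
\]
The vectors $P^{-1}v_j$ of the $k$ helpers form a basis, so the messages
determine the last $k-1$ rows of $N$:
\[
N=\left[\begin{array}{c|ccc}
? & ? & \cdots & ?\\ \hline
N_{21} & N_{22} & \cdots & N_{2k}\\
\vdots & \vdots & \ddots & \vdots\\
N_{k1} & N_{k2} & \cdots & N_{kk}
\end{array}\right].
\]
The only entry of the first column still missing is
$N_{11}=-(N_{22}+\dots+N_{kk})$.
\end{proof}

\section{Proof of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose distinct $a_1,\dots,a_n\in\bbF_q$. Any $k$ of the Vandermonde
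vectors $v_i=(1,a_i,\dots,a_i^{k-1})^\T$ form a basis, since a nonzero
polynomial of degree less than $k$ cannot have $k$ roots. Now apply
Proposition~\ref{prop:code}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
For $d=k$, the bound \eqref{eq:cut} gives $F\leq(k-1)\alpha+\beta$.
Conversely, an $[n,k]$ Reed--Solomon code is an ER code with parameters
$(1,1,k)$, because $k$ helpers can send the whole file. This code and that
of Theorem~\ref{thm:main} both lie on the line
$(k-1)\bar\alpha+\bar\beta=1$, at the ratios $\bar\beta/\bar\alpha=1$ and
$(k-1)/k$. Space-sharing achieves the segment between them. Every other
pair in question is a multiple of a point of this segment by a factor
greater than one, and so is achievable too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n33}]
Any four nodes of an $(n,3,3)$ code form a $(4,3,3)$ code, for which
Tian~\cite{tian433} proved the four inequalities. The region they define
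has the corners $(1/3,1/3)$, $(3/8,1/4)$ and $(1/2,1/6)$. The first two are
achieved by Corollary~\ref{cor:partial}. The third is achieved by the
minimum bandwidth code of~\cite{rsk}, which has parameters $(3,1,6)$ for
every $n\geq4$ over any large enough field. Space-sharing gives the rest of
the boundary.
\end{proof}

\appendices

\section{Relation to Determinant Codes}
\label{app:det}
In the determinant code of mode $k-1$ \cite[Section~III]{helper}, node $i$
stores $v_i^\T D$. The rows of the message matrix $D$ are labeled by $I_k$,
and its columns by the $(k-1)$-subsets of $I_k$. There is one parity check,
\[
\sum\nolimits_{y\in I_k}(-1)^y D_{y,\,I_k\setminus\{y\}}=0.
\]
The substitution $M_{cy}=(-1)^cD_{y,\,I_k\setminus\{c\}}$ turns this check
into $\tr M=0$, and the stored symbols into the entries of $Mv_i$, up to
sign.

To repair node $x$ in~\cite{helper}, a helper multiplies its content by a
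signed $k\times\binom{k}{2}$ matrix built from $v_x$. In our coordinates,
this produces the $2\times2$ minors of $[\,v_x\ \ W_j\,]$, up to sign. Two
statements then have to be proved: that the signed matrix has rank at most
$k-1$, so that the message can be compressed
\cite[Proposition~1]{helper}, and that certain alternating sums formed from
the received data equal the lost symbols \cite[Proposition~2]{helper}.

Those minors and our message both specify $W_j$ modulo the line through
$v_x$. In the basis given by $P$, however, neither statement is needed. The
message has $k-1$ symbols by definition, and the lost symbols are read off
the matrix $N$.

\section{Appending a Random Node}
\label{app:random}
On the way to Theorem~\ref{thm:main}, it is shown in
\cite[Proposition~3]{source} that \emph{every} linear code with these
parameters can be extended by a random node when $q$ is large. An explicit
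construction does not imply this, so we include a separate proof, with an
explicit bound.

As in~\cite{source}, a linear code with parameters $(k,k-1,k^2-1)$ is
viewed here as a family of subspaces $\cW_i$ of $\cF=\bbF_q^{k^2-1}$, each
of dimension at most $k$. Data recovery says that any $k$ of them span
$\cF$. Repair of $x$ from $\cA$ says that
$\cW_x\subseteq\sum_{j\in\cA}\cS_j$ for some subspaces
$\cS_j\subseteq\cW_j$ of dimension at most $k-1$. We use the
Schwartz--Zippel lemma~\cite{schwartz}: a nonzero polynomial over $\bbF_q$
of total degree at most $\delta$ vanishes at a uniformly random point with
probability at most $\delta/q$.

\begin{prop}
\label{prop:random}
Let $n>k\geq2$, and let $\cW_1,\dots,\cW_n$ be a linear $(n,k,k)$ ER code
over $\bbF_q$ with parameters $(k,k-1,k^2-1)$. Appending a uniformly random
$k$-dimensional subspace $\cW_0\subseteq\cF$ gives an $(n+1,k,k)$ ER code
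with the same parameters with probability at least
$1-\binom{n}{k}k^2(k+1)/q$.
\end{prop}

\begin{proof}
\textbf{Independence:} Take a set $\cB$ of $k-1$ nodes and two further
nodes $x,\ell$. Repairing $x$ from $\cB\cup\{\ell\}$ gives
\[
\cF=\cW_x+\sum\nolimits_{j\in\cB}\cW_j
\subseteq\cS_\ell+\sum\nolimits_{j\in\cB}\cW_j,
\]
so $\dim\sum_{j\in\cB}\cW_j\geq k(k-1)$. Thus, in any linear code with
these parameters, every node has dimension $k$ and the sum of any $k-1$
nodes is direct.

\textbf{A sufficient condition:} For $j\in I_n$, let the columns of $G_j$
be a basis of $\cW_j$. For now, let $\cW_0$ be the column space of an
arbitrary $(k^2-1)\times k$ matrix $G_0$. Each requirement on the extended
code involves at most $k+1$ nodes. It is therefore enough that
$\cJ=\cA\cup\{0\}$ index a $(k+1,k,k)$ code for each $k$-subset $\cA$ of
$I_n$. Fix such an $\cA$; below, all node indices lie in $\cJ$.

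For $\ell\in\cJ$, the block matrix $H_\ell=[G_j]_{j\neq\ell}$ has size
$(k^2-1)\times k^2$. Its signed maximal minors form a vector in its kernel,
which we cut into blocks $c_{j\ell}\in\bbF_q^k$, so that
\begin{equation}
\sum\nolimits_{j\neq\ell}G_jc_{j\ell}=0.
\label{eq:rel}
\end{equation}
This vector is nonzero exactly when $H_\ell$ has full rank, and then it
spans the kernel. Define
\[
\Delta_\cA(G_0)=\prod\nolimits_{j\in\cJ}\det\,[c_{j\ell}]_{\ell\neq j}.
\]
Suppose $\Delta_\cA(G_0)\neq0$. Then every $H_\ell$ has full rank, which is
data recovery. Moreover, each $\cW_x$ is spanned by the vectors
$G_xc_{x\ell}$ with $\ell\neq x$. By \eqref{eq:rel}, it is repaired when
each helper $j$ sends the $k-1$ vectors $G_jc_{j\ell}$ with
$\ell\notin\{j,x\}$.

\textbf{One good choice of $G_0$:} The dimensions of the nodes in $\cA$ add
up to $k^2>\dim\cF$. Hence there is a nontrivial relation
$\sum_{j\in\cA}b_{j0}=0$ with $b_{j0}\in\cW_j$. By independence, no
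$b_{j0}$ is zero. Extend each $b_{j0}$ to a basis
$(b_{j\ell})_{\ell\neq j}$ of $\cW_j$, and let $G_0$ have the columns
\[
b_{0\ell}=-\sum\nolimits_{j\in\cA\setminus\{\ell\}}b_{j\ell},
\qquad \ell\in\cA.
\]
Now $\sum_{j\neq\ell}b_{j\ell}=0$ for every $\ell\in\cJ$. So each of the
$k+1$ nodes lies in the sum of the others, and every $H_\ell$ has full
rank.

For each $j$, write $b_{j\ell}=G_ju_{j\ell}$, where
$(u_{j\ell})_{\ell\neq j}$ is a basis of $\bbF_q^k$ (the standard one if
$j=0$). For each $\ell$, the vector $(u_{j\ell})_{j\neq\ell}$ is a nonzero
element of the kernel of $H_\ell$. Therefore
$c_{j\ell}=\lambda_\ell u_{j\ell}$ with $\lambda_\ell\neq0$, and
$\Delta_\cA(G_0)\neq0$.

\textbf{Probability:} Each minor has degree at most $k$ in the entries of
$G_0$, so $\Delta_\cA$ is a nonzero polynomial of degree at most
$k^2(k+1)$. For uniform $G_0$, the Schwartz--Zippel lemma and a union bound
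over $\cA$ show that the extension succeeds with at least the stated
probability. By the first step, success forces $G_0$ to have rank $k$.
Conditioning on this rank thus cannot lower the probability of success, and
it makes $\cW_0$ uniform among the $k$-dimensional subspaces.
\end{proof}

\begin{remark}
The good choice of $G_0$ is a well-aligned node in the spirit
of~\cite{source}, and it completes $\cA$ to a layered code~\cite{layered}.
The polynomial $\Delta_\cA$ lets this one example replace the count of all
well-aligned subspaces.
\end{remark}

\begin{thebibliography}{99}

\bibitem{dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran,
``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf.
Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{tian433}
C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair
regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5,
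pp.~967--975, 2014.

\bibitem{emt}
M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of
$(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc.
IEEE ISIT}, 2015.

\bibitem{pk}
N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of
exact repair linear regenerating codes for the case $d=k=n-1$,'' in
\emph{Proc. IEEE ISIT}, 2015, pp.~859--863.

\bibitem{duursma}
I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.

\bibitem{layered}
C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar,
``Layered exact-repair regenerating codes via embedded error correction and
block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4,
pp.~1933--1947, 2015.

\bibitem{goparaju}
S.~Goparaju, S.~El~Rouayheb, and R.~Calderbank, ``New codes and inner
bounds for exact repair in distributed storage systems,'' in \emph{Proc.
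IEEE ISIT}, 2014.

\bibitem{source}
M.~Elyasi and S.~Mohajer, ``A probabilistic approach towards exact-repair
regeneration codes,'' arXiv:1510.02032, 2015.

\bibitem{det}
M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for
exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62,
no.~12, pp.~6683--6697, 2016.

\bibitem{rsk}
K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating
codes for distributed storage at the MSR and MBR points via a
product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
no.~8, pp.~5227--5239, 2011.

\bibitem{helper}
M.~Elyasi and S.~Mohajer, ``Determinant codes with helper-independent
repair for single and multiple failures,'' arXiv:1812.01142, 2018.

\bibitem{cascade}
M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage
systems,'' arXiv:1901.00911, 2019.

\bibitem{moulin}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed
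storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, no.~3,
pp.~552--587, 2021.

\bibitem{tian26}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$
exact-repair regenerating codes,'' arXiv:2611.40189, 2026.

\bibitem{schwartz}
J.~T. Schwartz, ``Fast probabilistic algorithms for verification of
polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp.~701--717, 1980.

\end{thebibliography}
\end{document}
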